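# Nearly Optimal Hardness of Approximation for Fitting and Clustering Stationary ARMA Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The K-ARMA algorithm of Hoare, Matteson and Wells repeatedly fits one ARMA model to a cluster of time series by conditional least squares. We show that, for worst-case data and with the order $q$ part of the input, this fit has essentially no nontrivial approximation. For every $\delta>0$ it is NP-hard to come within a factor $2^{q^{1-\delta}}$ of the loss of the best invertible MA($q$) model. This remains true if the algorithm may use polynomially many clusters in $q$, and stationary invertible ARMA models of orders up to $2^{q^{1/3}}$. White noise is always within a factor $4^q$, so the exponent is nearly optimal. For stationary invertible fits the bound holds even for a single series, under randomized reductions. The exact Gaussian log-likelihood is hard in the same senses to approximate within $q^{1-\delta}$ per observation, for fitted orders polynomial in $q$. All of the lower bounds also hold with stationary AR($q$) models as the benchmark.

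## 1 Introduction

Model-based clustering groups time series by the process that generates them. Hoare, Matteson and Wells [1] do this with K-ARMA, a hard-assignment counterpart of the ARMA mixtures of Xiong and Yeung [2]. The algorithm alternates between assigning each series to its best model and refitting one model to each cluster. Their convergence theorem takes the refitted model to be a global minimizer of the cluster's loss, and their implementation looks for it by a local iteration.

In K-Means the corresponding update is an average. The full K-Means problem is NP-hard [3], but it can be solved within a constant factor in polynomial time [4]. We ask whether any comparable guarantee is available once averages are replaced by ARMA models.

ARMA fitting is well behaved for a long series from a correctly specified model, where the limiting likelihood has no spurious local maxima [5]. Finite samples are different. Wheeler and Ionides [6] found that standard software missed the maximum likelihood in about a fifth of their simulations, and Améndola and Riffo [7] study the critical points algebraically. Vermeersch and De Moor [8] compute a global least squares fit by finding all stationary points. Efficient methods with global guarantees change the criterion [9], or predict with a long autoregression that is not required to be stationary [10]. The closest published hardness results that we know come from control theory. They concern finding a stable matrix in an interval family [11] and scalar rational approximation in the $H_\infty$ norm [12]. We know of no published inapproximability bound for fitting a scalar ARMA model.

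We prove such bounds for least squares, least absolute deviations and the exact likelihood. For moving averages, they show that no efficient algorithm has a worst-case guarantee much better than that of ignoring the data and reporting white noise. The difficulty is present when a single model fits all of the series, so it does not come from the search over partitions.

### 1.1 A Motivating Example

The residual sum of squares is a convex quadratic function of the filter that turns observations into residuals. An average of two good filters is therefore a good filter, but it need not be the filter of a stationary model.

Consider the stationary autoregressive polynomials $(1+z/2)^K$ and $(1-z/2)^K$, with $K\ge5$. The combination
$$\lambda(1+z/2)^K+(1-\lambda)(1-z/2)^K$$
vanishes where $\big((2+z)/(2-z)\big)^K=-(1-\lambda)/\lambda$. This equation has a solution in the unit disc whenever $2^{-K}\le\lambda/(1-\lambda)\le2^K$. So stationarity forces a weight $\lambda\in[0,1]$ to be exponentially close to $0$ or $1$. Moving averages face the same restriction, because their filters $1/\theta$ have no zeros.

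This is a finite version of Borel's classical observation that a sum of exponentials without zeros has only one term [13]. We use it to store many truth values in one filter.

### 1.2 Organization

Section 2 defines the fitting problems and states our results. Section 3 describes the quadratic forms that arise as the loss of a cluster. Section 4 uses these forms to encode an NP-complete problem. Section 5 extends the encoding to many clusters and to a single series, and Section 6 treats the exact likelihood. Section 7 discusses limitations and open questions. Two technical lemmas are proved in Appendix A.

## 2 ARMA Fitting and the K-ARMA Objective

We identify a series $x_0,\dots,x_{T-1}$ with the polynomial $x(z)=\sum_tx_tz^t$. For a power series $F$, we write $[F]_T$ for its terms of degree less than $T$ and $\|F\|$ for the Euclidean norm of its coefficients.

A *model* is a pair of real polynomials $(\phi,\theta)$ with constant terms $1$, representing $\phi(B)X_t=\theta(B)a_t$. Its *orders* are the two degrees. It is stationary if $\phi$ has no zero in the closed unit disc, and invertible if $\theta$ has none. An MA($q$) model has $\phi=1$ and $\deg\theta\le q$. An AR($q$) model has $\theta=1$ and $\deg\phi\le q$.

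The *filter* of a model is the formal power series $\psi=\phi/\theta$. The residuals of $x$ and the conditional sum of squares are
$$\varepsilon=[x\psi]_T,\qquad L(x;\phi,\theta)=\|\varepsilon\|^2.$$
K-ARMA minimizes the sum of $L$ over all series, with one model for each cluster.

We have set pre-sample values to zero, whereas [1] conditions on the first few observations. Prefixing $Q$ zeros to every series leaves $L$ unchanged and makes the two conventions agree for all orders up to $Q$.

To allow an algorithm far more freedom than the benchmark has, we use two large classes of models. Given $q$, call a model *admissible* if

- $\phi$ has no zero in the open unit disc;
- $\theta$ has at most $q$ zeros there, counted with multiplicity;
- both orders are at most $q+2^{q^{1/3}}$.

Call it *regular* if, in addition, $\theta$ has no zero in the open unit disc. Every MA($q$) model is admissible, whether or not it is invertible. Unit roots are permitted in both classes. On our instances, a polynomial-time algorithm that lists its coefficients obeys the order bound automatically.

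**Theorem 1.** *Fix $\delta\in(0,1)$ and an integer $C\ge1$. Given $q$ and $n=q^{O(1)}$ rational series of a common length $T\in[q,q^2]$, it is NP-hard to distinguish the following cases.*

- *(Yes) Some invertible MA($q$) model has $L\le1$ on every series, and so does some stationary AR($q$) model.*
- *(No) Every admissible model has $L>2^{q^{1-\delta}}$ on all but at most $nq^{-C}$ of the series.*

**Theorem 2.** *Fix $\delta\in(0,1)$. There is a randomized polynomial-time map from instances of an NP-complete problem to pairs $(q,x)$, where $x$ is a single rational series of length $T\in[q,q^2]$, with the following properties.*

- *For a yes-instance, case (Yes) of Theorem 1 always holds.*
- *For a no-instance, with probability $1-o(1)$, every regular model has $L(x;\phi,\theta)>2^{q^{1-\delta}}$.*

**Corollary 3.** *Fix $\delta\in(0,1)$ and an integer $C\ge1$. Let $\mathrm{OPT}$ be the infimum of the total loss when one invertible MA($q$) model is fitted to all of the data.*

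*(a) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds at most $q^C$ clusters, with admissible models, whose total loss is at most $2^{q^{1-\delta}}\mathrm{OPT}$.*

*(b) Unless $\mathrm{NP}=\mathrm{ZPP}$, no polynomial-time algorithm always finds a regular model for a single series whose loss is at most $2^{q^{1-\delta}}\mathrm{OPT}$.*

*Both statements remain true if $\mathrm{OPT}$ is taken over stationary AR($q$) models, and if squared residuals are replaced by absolute residuals.*

*Proof.* Apply Theorem 1 with $\delta/2$ and $C+1$. In case (Yes), the algorithm's total loss is at most $n2^{q^{1-\delta}}$. In case (No), its models have at most $n/q$ exceptional series between them, so its total loss exceeds $2^{q^{1-\delta/2}}$. Evaluating the loss separates the cases, which proves (a).

With Theorem 2, the same test always accepts yes-instances and usually rejects no-instances. This gives $\mathrm{NP}\subseteq\mathrm{coRP}$ and hence $\mathrm{NP}=\mathrm{ZPP}$. Finally, the sum of the absolute residuals lies between $\|\varepsilon\|$ and $\sqrt T\|\varepsilon\|$, so the gap persists for that loss. ∎

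Part (a) applies in particular to the K-ARMA objective with MA($q$) models and any number of clusters up to $q^C$. With one cluster, this is the update step of [1].

### 2.1 Relationship to Maximum Likelihood

Suppose that $n$ independent series of length $T$ follow a stationary Gaussian model with mean zero and covariance matrix $\sigma^2\Sigma$. Here $\Sigma=\Sigma(\phi,\theta)$ is the covariance for unit noise variance. After maximizing over $\sigma^2$, the exact log-likelihood per observation is
$$\ell(\phi,\theta)=-\frac12\log\frac{2\pi e\,\mathcal E}{nT},\qquad \mathcal E=(\det\Sigma)^{1/T}\sum_{j=1}^nx_j'\Sigma^{-1}x_j.\tag{1}$$

We use two standard facts. First, $\det\Sigma\ge1$, because it is a product of one-step prediction variances that are each at least $1$. Second, reflecting zeros of $\theta$ in the unit circle multiplies $\Sigma$ by a constant and leaves $\mathcal E$ unchanged. In (1) we may therefore assume that $\theta$ has no zero in the open unit disc.

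**Theorem 4.** *Fix $\delta\in(0,1)$ and an integer $C\ge1$. Given $q$, a cluster of rational series of a common length and a rational number $\lambda$, it is NP-hard to distinguish the following cases.*

- *(Yes) Some MA($q$) model has $\ell\ge\lambda$, and so does some stationary AR($q$) model.*
- *(No) Every stationary ARMA model with orders at most $q^C$ has $\ell<\lambda-q^{1-\delta}$.*

*The same holds for a single series under a randomized reduction of the kind in Theorem 2.*

A mixture density is at most its largest component, so the single-series statement also covers mixtures of these models. For moving averages, the exponent $1-\delta$ in our results cannot be raised above $1$.

**Proposition 5.** *The white noise model $\phi=\theta=1$ has loss at most $4^q$ times that of any invertible MA($q$) model. Its value of $\ell$ is at most $q\log2$ below that of any MA($q$) model.*

*Proof.* If $\theta$ has no zero in the open unit disc, then $|\theta|\le2^q$ on the unit circle. From $x=[\theta\varepsilon]_T$ we get $\|x\|\le2^q\|\varepsilon\|$. Also $\Sigma\preceq4^qI$ and $\det\Sigma\ge1$, so $\mathcal E\ge4^{-q}\sum_j\|x_j\|^2$. ∎

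## 3 The Loss Function of a Cluster

Let $\mathcal P$ be the space of real polynomials of degree less than $T$, and define the shift $Sf=[zf]_T$. Call a positive semidefinite quadratic form $N$ on $\mathcal P$ *shift-decreasing* if $N(Sf)\le N(f)$ for all $f$.

The total loss of a cluster is a shift-decreasing form in $[\psi]_T$. The converse follows from the telescoping identity used in the theory of displacement structure [14].

**Lemma 6.** *Given a rational shift-decreasing form $N$, one can compute in polynomial time at most $T$ rational series $y_i$ of length $T$ such that every model satisfies*
$$N([\psi]_T)\le\sum_iL(y_i;\phi,\theta)\le4N([\psi]_T).$$

*Proof.* Gaussian elimination writes the positive semidefinite form $N(f)-N(Sf)$ as a sum of at most $T$ squares of rational linear forms, with positive rational weights. Round each weight up to an integer power of $4$ and absorb its square root. This gives rational linear forms $\Lambda_i$ with
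$$N(f)-N(Sf)\le\sum_i\Lambda_i(f)^2\le4\big(N(f)-N(Sf)\big).$$

Let $y_i$ list the coefficients of $\Lambda_i$ in reverse order, so that $\Lambda_i(f)$ is the coefficient of $z^{T-1}$ in $y_if$. Then $\Lambda_i(S^s[\psi]_T)$ is the residual of $y_i$ at time $T-1-s$. Take $f=S^s[\psi]_T$ and sum over $0\le s<T$. The bounds telescope because $S^T=0$. ∎

We can now design the loss as a quadratic form and let Lemma 6 supply the data.

## 4 Encoding Truth Values in a Filter

We reduce from positive one-in-three satisfiability, which is NP-complete [15]. An instance has variables $1,\dots,G$ and at most $G^3$ clauses, each a set of three variables. It is satisfiable if the variables can be marked true or false so that every clause contains exactly one true variable.

Fix $\delta$ and put
$$K=G^{\lceil100/\delta\rceil},\qquad m=G^3,\qquad q=G^5K,\qquad T=G^9K,$$
$$A=2^{GK},\qquad H=\exp(K/G^4),\qquad\rho=1-1/m.$$
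By adding unused variables we may assume that $G$ is large in terms of $\delta$ and $C$. All limits are taken as $G\to\infty$. We will use the relations
$$\log H=q/G^9=T/G^{13},\qquad q^{1-\delta}=o(\log H),\qquad A^2m\rho^T\le1.\tag{2}$$

### 4.1 One Factor for Each Variable

For $1\le l\le G$ let $\zeta_l=(G+il)/(G-il)$. These points lie on the unit circle, with arguments $2\arctan(l/G)$. The $2G$ points $\zeta_l,\bar\zeta_l$ are therefore at angular distance at least $1/G$ from one another. Define
$$\kappa(y)=y\Big(\frac{1+y}2\Big)^m,\qquad b_l(z)=1+\frac{\kappa(\bar\zeta_lz)+\kappa(\zeta_lz)}4,\qquad E_l=b_l^{-K}.$$
The polynomial $b_l$ has rational coefficients and degree at most $m+1$, and $E_l(0)=1$. A true variable will contribute the factor $E_l$ to the filter.

Let $\Omega_l$ be the closed disc with center $\zeta_l/4$ and radius $3/4-1/m$. It contains the origin, lies in $\{|z|\le\rho\}$, and comes close to the unit circle only near $\zeta_l$. To examine that neighborhood, put
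$$z_l(w)=\zeta_l(1-2w/m),\qquad\mathcal D=\{|w-5|<4\},\qquad h(w)=-\log|1+e^{-w}/4|.$$
The function $h$ is bounded and harmonic on $\mathcal D$, and $h(5)<0<h(5+i\pi)$.

**Lemma 7.** *The following hold for large $G$.*

1. *We have $1/2\le|b_l|\le3/2$ for $|z|\le1$, and $|b_l|\ge1/10$ for $|z|\le1+1/m$.*
2. *On $\Omega_l$, any product of distinct factors $E_j$ with $j\ne l$ has modulus at most $2$.*
3. *We have $z_l(\mathcal D)\subset\Omega_l$, and $K^{-1}\log|E_l(z_l(w))|\to h(w)$ uniformly in $w\in\mathcal D$ and in $l$.*

These estimates are checked in Appendix A.

An *$l$-decomposition* of a function $P$ is an identity $P=FE_l+R$ on $\Omega_l$ in which $F$ and $R$ are analytic and bounded by $H^2$ on $\Omega_l$. The next lemma extends the example of Section 1.1 from constant weights to analytic ones. It also compares two different decompositions, which will keep the clauses consistent with each other.

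**Lemma 8.** *Let $G$ be large, and let $P$ have no zero in $\Omega_l$. If $P=F_1E_l+R_1=F_2E_l+R_2$ are $l$-decompositions, then $|F_1(0)|<1/3$ or $|R_2(0)|<1/3$.*

*Proof.* We first carry information from the origin to $z_l(\mathcal D)$. Fix a closed disc $\mathcal D'\subset\mathcal D$ of positive radius. Let $F$ be analytic and bounded by $H^2$ on $\Omega_l$, with $|F(0)|\ge1/3$, and let $\mu$ be the maximum of $|F|$ on $z_l(\mathcal D')$.

Take the circle concentric with $\Omega_l$ that passes through the center of $z_l(\mathcal D')$. Its radius is $3/4-O(1/m)$, and the origin is at distance $1/4$ from its center. Its arc inside $z_l(\mathcal D')$ therefore has harmonic measure at least $c/m$ from the origin, where $c>0$ depends only on $\mathcal D'$. Since $\log|F|$ is subharmonic,
$$\frac cm\log\frac{H^2}\mu\le\log\frac{H^2}{|F(0)|}\le\log(3H^2).$$
We have $m\log H=K/G$, and so
$$\mu\ge e^{-o(K)}.\tag{3}$$

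Now suppose that the lemma fails along a sequence $G\to\infty$. The functions $u(w)=K^{-1}\log|P(z_l(w))|$ are harmonic on $\mathcal D$. From $|P|\le H^2(|E_l|+1)$ and Lemma 7,
$$u\le\max(h,0)+o(1)\quad\text{uniformly on }\mathcal D.$$

Fix closed discs $\mathcal D_+,\mathcal D_-\subset\mathcal D$ on which $h>0$ and $h<0$, respectively. By (3), there is a point $w_+\in\mathcal D_+$ with $|F_1(z_l(w_+))|\ge e^{-o(K)}$. At this point $F_1E_l$ dominates $R_1$, so $u(w_+)\ge h(w_+)-o(1)$. Similarly, there is a point $w_-\in\mathcal D_-$ with $|R_2(z_l(w_-))|\ge e^{-o(K)}$. At this point $R_2$ dominates $F_2E_l$, so $u(w_-)\ge-o(1)$.

By Harnack's inequality the functions $u$ are locally uniformly bounded. Pass to a subsequence on which they converge locally uniformly and the points $w_\pm$ converge. The limit $u_\infty$ is harmonic and satisfies $u_\infty\le\max(h,0)$, with equality at a point of $\mathcal D_+$ and at a point of $\mathcal D_-$.

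At the first point $u_\infty-h$ has a local maximum equal to zero, so $u_\infty=h$ on $\mathcal D$. At the second point $u_\infty$ has a local maximum equal to zero, so $u_\infty=0$ on $\mathcal D$. This is a contradiction. ∎

The loss depends only on the first $T$ coefficients of the filter, so we need the truncated filter to be free of zeros. The following lemma is derived from Turán's power sum theorem in Appendix A.

**Lemma 9.** *Let $G$ be large, and let $P=[\psi]_T$ for an admissible model. If $\|P\|\le A^2$, then $P$ has no zero in $\{|z|\le\rho\}$.*

### 4.2 One Quadratic Form for Each Clause

Write $\|f\|_l^2$ for the average of $|f|^2$ over the boundary of $\Omega_l$. For a clause $c$ and $f,P\in\mathcal P$, define
$$\nu_c(f)=\sum_{s=0}^{T-1}\Big(A^{-2}\|S^sf\|^2+\sum_{l\in c}\|S^sf\|_l^2\Big),$$
$$N_c(P)=\min\Big\{\sum_{l\in c}\nu_c(f_l):\ f_l\in\mathcal P,\ \Big[\sum_{l\in c}f_lE_l\Big]_T=P\Big\}.\tag{4}$$
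Thus $N_c(P)$ is small when $P$ is a combination of the clause's three factors, with weights that are moderate on the clause's three discs. The factors of all other variables can be absorbed into these weights.

The form $\nu_c$ is positive definite and shift-decreasing. It is rational, as one sees by expanding $f$ about the center of each disc. The constraint in (4) is given by a rational matrix $\Gamma$, which is surjective because $E_l(0)=1$. If $V$ is the matrix of the objective in (4), then $N_c$ has matrix $(\Gamma V^{-1}\Gamma')^{-1}$. All of these matrices can be computed in time polynomial in $G$.

If $(f_l)$ is feasible for $P$, then $(Sf_l)$ is feasible for $SP$. Hence $N_c$ is shift-decreasing, and so is $N=\sum_cN_c$. Apply Lemma 6 to $N$, divide the resulting series by $T$, and call them $y_i$.

**Theorem 10.** *The following hold for large $G$.*

*(a) If the instance is satisfiable, then an invertible MA($q$) model and a stationary AR($q$) model each have $\sum_iL(y_i;\phi,\theta)\le1$. Their filters satisfy $2^{-q}\le|\psi|\le2^q$ on the closed unit disc.*

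*(b) Otherwise, every admissible model has $\sum_iL(y_i;\phi,\theta)>H$.*

*Proof.* (a) Let $\psi_*$ be the product of $E_l$ over the true variables. Then $1/\psi_*$ is a polynomial of degree at most $GK(m+1)\le q$, and $2/A\le|\psi_*|\le A$ on the closed unit disc. So $\psi_*$ is the filter of an invertible MA($q$) model.

Let $\phi_*=[\psi_*]_{q+1}$. Cauchy's estimate on $|z|=1+1/m$ gives
$$|\phi_*-\psi_*|\le10^{GK}m(1+1/m)^{-q}\le A^{-2}\qquad(|z|\le1).$$
Hence $\phi_*$ is the filter of a stationary AR($q$) model, and both filters obey the stated bounds.

Let $\psi$ be either filter, and let $l$ be the true variable of a clause $c$. Put $F=\psi/E_l$. On the unit disc, $F$ is within $1$ of $\psi_*/E_l$, which is a product of factors whose indices lie outside $c$. By Lemma 7, $|F|\le3$ on each of the three discs of $c$, and $|F|\le2A$ on the unit disc.

In (4), take $f_l=[F]_T$ and set the other two polynomials to zero. Then $S^sf_l=[z^sF]_T$ has norm at most $2A$. On the three discs its modulus is at most $3+2Am\rho^T\le4$. It follows that $N_c([\psi]_T)\le52T$, and so
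$$\sum_iL(y_i;\phi,\theta)\le4\cdot52TG^3/T^2\le1.$$

(b) Suppose that an admissible model has total loss at most $H$, and put $P=[\psi]_T$. We construct a satisfying assignment.

We have $N(P)\le HT^2\le H^2$. Fix a clause $c$ and let $(f_l)_{l\in c}$ attain the minimum in (4). The term $s=0$ of $\nu_c$ gives $\|f_l\|\le AH$. By the Cauchy–Schwarz inequality it also gives $|f_l|\le\sqrt TH$ on each of the three discs of $c$.

Since $|E_l|\le2^K$ on the unit disc, the series $\sum_{l\in c}f_lE_l$ has norm at most $3\cdot2^KAH\le A^2$. In particular $\|P\|\le A^2$, so by Lemma 9 the polynomial $P$ has no zero in any $\Omega_l$. Moreover,
$$P=\sum_{l\in c}f_lE_l+\Delta,$$
where $\Delta$ has only terms of degree at least $T$, and $|\Delta|\le A^2m\rho^T\le1$ for $|z|\le\rho$. Evaluating at the origin gives
$$\sum_{l\in c}f_l(0)=1.\tag{5}$$

For $l\in c$, put $R_l=P-f_lE_l$. By Lemma 7, $|R_l|\le4\sqrt TH+1\le H^2$ on $\Omega_l$. Thus $P=f_lE_l+R_l$ is an $l$-decomposition, and $R_l(0)=1-f_l(0)$.

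Declare a variable $l$ true if $P$ has some $l$-decomposition $FE_l+R$ with $|F(0)|\ge1/3$. This definition does not refer to any clause. If $l\in c$ is false, then $|f_l(0)|<1/3$. If $l\in c$ is true, then Lemma 8 gives $|1-f_l(0)|<1/3$. By (5), the number of true variables in $c$ differs from $1$ by less than $1$, so it equals $1$. This holds for every clause, and the instance is satisfiable. ∎

## 5 Combining the Series

Residuals are linear in the data. A bounded linear combination of the $y_i$ is therefore still fitted well when the instance is satisfiable. We must choose combinations whose large residuals do not cancel when it is unsatisfiable.

### 5.1 Many Clusters

*Proof of Theorem 1.* Let $d=\lceil\sqrt T\rceil$ and $J=2dq^C$. Relabel the series of Theorem 10 as $y_{ij}$ for $0\le i,j<d$, adding zero series as needed. Our $n=J^2$ series are
$$x^{(s,t)}=\frac1T\sum_{i,j}(s/J)^i(t/J)^jy_{ij},\qquad1\le s,t\le J.$$
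If the instance is satisfiable, Theorem 10(a) and the triangle inequality give case (Yes).

For the other case we use an interpolation bound. Suppose that a vector-valued polynomial of degree less than $d$ has a coefficient of norm at least $\beta$. Then its value has norm at least $\beta(2J)^{-d}$ at all but at most $d$ of the points $1/J,2/J,\dots,1$. Indeed, the Lagrange polynomials of any $d$ of these points have coefficients bounded by $(2J)^{d-1}$, and $d\le2J$.

Now let the instance be unsatisfiable and fix an admissible model. By Theorem 10(b), the residuals of some $y_{ij}$ have norm at least $\sqrt{H/T}$. Apply the interpolation bound in $s$, with this $j$ fixed, and then in $t$. For all but at most $2dJ=nq^{-C}$ pairs $(s,t)$, we get
$$L(x^{(s,t)};\phi,\theta)\ge HT^{-3}(2J)^{-4d}.$$
Since $d\log J=O(\sqrt T\log G)=o(\log H)$, the right side exceeds $2^{q^{1-\delta}}$ by (2). ∎

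### 5.2 A Single Series

One random combination defeats a fixed model with very high probability. To take a union bound, we group the regular models into relatively few classes, within which all losses are comparable.

*Proof of Theorem 2.* Draw the $\xi_i$ independently and uniformly from $\{j2^{-K}:1\le j\le2^K\}$. Put $y=\sum_i\xi_iy_i$ and $x=y/T$. If the instance is satisfiable, case (Yes) holds for every draw. Assume from now on that it is unsatisfiable.

*One model.* Fix a regular model. By Theorem 10(b), some $y_i$ has a residual of absolute value at least $\sqrt H/T$. Consider the residual of $y$ at the same time, and condition on all weights other than $\xi_i$. This residual is at most $H^{1/4}$ in absolute value only if $\xi_i$ lies in an interval of length $2TH^{-1/4}$. Therefore
$$\Pr\big(\|[y\psi]_T\|\le H^{1/4}\big)\le2TH^{-1/4}+2^{-K}\le3TH^{-1/4}.\tag{6}$$

*Classes of models.* Let $Q=q+2^{q^{1/3}}$. Factoring $\phi$ and $\theta$ shows that a regular model has $\log\psi=\sum_{t\ge1}c_tz^t$, with real coefficients satisfying $|c_t|\le2Q$. Put
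$$\eta=\frac{\log H}{16T}=\frac1{16G^{13}},\qquad r=1-\eta,\qquad D=\big\lceil\eta^{-1}\log(8Q/\eta)\big\rceil.$$
For $|z|\le r$, the terms of $\log\psi$ beyond degree $D$ sum to at most $1/4$ in modulus.

Place two regular models in the same class if they have the same values of $\lfloor2Dc_t\rfloor$ for all $t\le D$. The logarithms of their filters then differ by at most $1$ on $|z|\le r$. The number of classes is at most
$$(8DQ+2)^D=\exp\big(O(G^{13}q^{2/3})\big)=H^{o(1)},$$
because $\log H=q/G^9$ and $q^{1/3}\ge G^{35}$.

Fix one representative of each class before the weights are drawn. By (6), with probability $1-o(1)$ the residuals of $y$ have norm greater than $H^{1/4}$ under every representative. Assume that this event occurs.

*All models.* Take any regular model, and let $\varepsilon$ be the residuals of $y$ under it. Let $\tilde\varepsilon$ be the residuals under its representative. Then $\tilde\varepsilon=[v\varepsilon]_T$, where $v$ is the ratio of the two filters and $|v|\le3$ on $|z|\le r$. Parseval's identity on the circle of radius $r$ gives
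$$r^T\|\tilde\varepsilon\|\le\|\tilde\varepsilon(rz)\|\le\|v(rz)\varepsilon(rz)\|\le3\|\varepsilon\|.$$
Since $r^T\ge e^{-2\eta T}=H^{-1/8}$, we have $\|\varepsilon\|\ge H^{1/8}/3$. Hence $L(x;\phi,\theta)\ge H^{1/4}/(9T^2)$, which exceeds $2^{q^{1-\delta}}$ by (2). ∎

## 6 The Exact Likelihood

The exact likelihood treats the pre-sample noise as random. A long initial run of zeros prevents a model from using that noise to explain the data.

*Proof of Theorem 4.* Carry out the construction with $\delta/2$ in place of $\delta$. Use the series of Theorem 10 for the cluster statement, and the series of Theorem 2 for the single-series statement. Let $Q=q^C$, and prefix $Q^3+Q$ zeros to each series. The new length is $T'=T+Q^3+Q$, and all values of $L$ are unchanged.

*Satisfiable instances.* Take either model from Theorem 10(a). Its covariance matrix is $\Sigma=\Theta\Theta'+WW'$, where $\Theta$ is the unit lower triangular Toeplitz matrix of $1/\psi$ and $WW'$ is the contribution of the pre-sample noise. For an AR($q$) or MA($q$) model, $W$ has rank at most $q$. The bounds on $|\psi|$ show that $\Theta^{-1}$ and $W$ have operator norm at most $2^q$. Thus
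$$x'\Sigma^{-1}x\le\|\Theta^{-1}x\|^2=L(x;\phi,\theta),\qquad\det\Sigma\le(1+16^q)^q\le2^{T'}.$$
It follows that $\mathcal E\le2$.

*Unsatisfiable instances.* Take a stationary model with orders at most $Q$, and assume as before that $\theta$ has no zero in the open unit disc. Put $\tau=1-1/Q$ and $\theta_\tau(z)=\theta(\tau z)$. The model $(\phi,\theta_\tau)$ is regular, so its total loss exceeds $2^{q^{1-\delta/2}}$. For a single series, this holds on the event in Theorem 2.

For $|w|\le1$ we have $|1-w|\le\tau^{-1}|1-\tau w|$. Hence $|\theta/\theta_\tau|\le\tau^{-Q}\le4$ on the unit circle. Let $g=[1/\theta_\tau]_{Q^3}$. The absolute values of the omitted coefficients sum to at most
$$\sum_{t\ge Q^3}\binom{t+Q-1}t\tau^t\le\tau^{Q^3/2}(1-\sqrt\tau)^{-Q}\le e^{-Q^2/2}(2Q)^Q\le2^{-Q}.$$
Since $|\theta|\le2^Q$ on the unit circle, $\|\theta g\|\le5$.

Apply the finite filter $\phi g$ at any time after the prefix. Its degree is less than the length of the prefix, so the result is a linear function $a'x$ of the observations. Under the model $(\phi,\theta)$ with unit noise variance, this function has variance $a'\Sigma a=\|\theta g\|^2\le25$. Because $T\le Q^3$, its observed value is exactly the residual of $x$ under $(\phi,\theta_\tau)$ at that time.

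The Cauchy–Schwarz inequality gives $(a'x)^2\le25\,x'\Sigma^{-1}x$. Summing over the $T$ times after the prefix, we get
$$x'\Sigma^{-1}x\ge\frac{L(x;\phi,\theta_\tau)}{25T}.$$
As $\det\Sigma\ge1$, we conclude that $\mathcal E\ge2^{q^{1-\delta/2}}/(25T)$.

Choose a rational $\lambda$ that is at most $1$ below $-\frac12\log\big(4\pi e/(nT')\big)$. By (1), the satisfiable case has $\ell\ge\lambda$. The unsatisfiable case has
$$\ell\le\lambda-\tfrac12q^{1-\delta/2}\log2+O(\log q)<\lambda-q^{1-\delta}.\qquad∎$$

## 7 Discussion

We have shown that the global update assumed by K-ARMA has no useful worst-case approximation when the model order grows. Extra clusters, higher orders, absolute deviations and the exact likelihood do not remove the obstruction within the ranges we stated. Several limitations and questions remain.

- The instances are adversarial. Their residuals under the good model are small, but they are not independent noise. Our results do not conflict with estimation theory for correctly specified models, and they say nothing about fixed small orders.

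- The good models have spectral densities with a very large range. This is necessary for gaps of our size, because the proof of Proposition 5 puts white noise within a factor $\sup_{|z|=1}|\theta/\phi|^2$ of any stationary model. It would be useful to know the best achievable factor for a cluster when this quantity is bounded.

- Some restriction on zeros is necessary. An unconstrained AR($T-1$) or MA($T-1$) model can match any truncated filter, and fitting it is a linear regression. In particular, the unconstrained K-AR update of [1] is tractable. It becomes hard when the fitted model must be stationary.

- The single-series reduction is randomized, and its least squares version excludes fits with moving average zeros inside the unit disc. We do not know whether either restriction can be removed.

- The construction depends on stopping the residuals at time $T$. If one minimizes the untruncated loss $\sum_j\|x_j\phi\|^2$, the solution is the Yule–Walker autoregression, which is automatically stationary [16]. Using this loss in both steps gives a version of K-AR with an exact and stationary update. Its statistical cost for short series deserves study.

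## References

[1] D. O. Hoare, D. S. Matteson and M. T. Wells. K-ARMA models for clustering time series data. arXiv:2207.00039, 2022.

[2] Y. Xiong and D.-Y. Yeung. Time series clustering with ARMA mixtures. *Pattern Recognition* 37, 2004.

[3] D. Aloise, A. Deshpande, P. Hansen and P. Popat. NP-hardness of Euclidean sum-of-squares clustering. *Machine Learning* 75, 2009.

[4] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman and A. Y. Wu. A local search approximation algorithm for k-means clustering. *Computational Geometry* 28, 2004.

[5] K. J. Åström and T. Söderström. Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model. *IEEE Transactions on Automatic Control* 19, 1974.

[6] J. Wheeler and E. L. Ionides. Revisiting inference for ARMA models: improved fits and superior confidence intervals. arXiv:2310.01198.

[7] C. Améndola and G. Riffo. Likelihood geometry of moving average and autoregressive processes. arXiv:2607.04046, 2026.

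[8] C. Vermeersch and B. De Moor. Globally optimal least-squares ARMA model identification is an eigenvalue problem. *IEEE Control Systems Letters* 3, 2019.

[9] M. White, J. Wen, M. Bowling and D. Schuurmans. Optimal estimation of multivariate ARMA models. *AAAI*, 2015.

[10] O. Anava, E. Hazan, S. Mannor and O. Shamir. Online learning for time series prediction. *COLT*, 2013.

[11] V. Blondel and J. N. Tsitsiklis. NP-hardness of some linear control design problems. *SIAM Journal on Control and Optimization* 35, 1997.

[12] Scalar $H_\infty$ rational approximation is NP-hard. arXiv:2612.46146.

[13] É. Borel. Sur les zéros des fonctions entières. *Acta Mathematica* 20, 1897.

[14] T. Kailath and A. H. Sayed. Displacement structure: theory and applications. *SIAM Review* 37, 1995.

[15] T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

[16] P. J. Brockwell and R. A. Davis. *Time Series: Theory and Methods*. Second edition, Springer, 1991.

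[17] H. L. Montgomery. *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society, 1994.

## Appendix A: Additional Proofs

**Proof of Lemma 7.** For $|y|\le1$ we have $|\kappa(y)|\le1$. For $|y|\le1+1/m$ we have $|\kappa(y)|\le(1+1/m)e^{1/2}\le1.8$. This proves the first statement.

Let $\zeta$ be one of the $2G$ points other than $\zeta_l$, and let $\gamma\in[1/G,\pi]$ be its angle with $\zeta_l$. Then
$$|\zeta+\zeta_l/4|^2=\frac{25}{16}-\frac{1-\cos\gamma}2\le\frac{25}{16}-\frac1{5G^2}.$$
For $z\in\Omega_l$ it follows that
$$|1+\bar\zeta z|\le|\zeta+\zeta_l/4|+\frac34\le2-\frac2{25G^2},\qquad\text{and so}\qquad|\kappa(\bar\zeta z)|\le e^{-G/25}.$$
Hence $|b_j-1|\le e^{-G/25}$ on $\Omega_l$ for every $j\ne l$. A product of such factors $E_j$ has modulus at most $(1-e^{-G/25})^{-GK}$. This tends to $1$ because $K$ is a fixed power of $G$, which proves the second statement.

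For $w\in\mathcal D$ we have $\operatorname{Re}w>1$ and $|w|<9$. So for large $m$,
$$|z_l(w)-\zeta_l/4|^2=\Big|\frac34-\frac{2w}m\Big|^2\le\frac9{16}-\frac3m+\frac{324}{m^2}\le\Big(\frac34-\frac1m\Big)^2,$$
and $z_l(w)\in\Omega_l$. Furthermore,
$$\kappa(\bar\zeta_lz_l(w))=(1-2w/m)(1-w/m)^m\to e^{-w}$$
uniformly on $\mathcal D$, while $|\kappa(\zeta_lz_l(w))|\le e^{-G/25}$ by the bound above with $\zeta=\bar\zeta_l$. Therefore $b_l(z_l(w))\to1+e^{-w}/4$ uniformly in $w$ and $l$, which proves the third statement. ∎

For Lemma 9 we use Turán's second main theorem [17, Chapter 5] in the following form. If $\alpha_1,\dots,\alpha_s$ are complex numbers whose largest modulus is $R>0$, and $M\ge0$ is an integer, then some integer $t$ with $M<t\le M+s$ satisfies
$$\Big|\sum_{i=1}^s\alpha_i^t\Big|\ge R^t\Big(\frac s{8e(M+s)}\Big)^s.\tag{7}$$

**Proof of Lemma 9.** Let $Q=q+2^{q^{1/3}}$, and write
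$$\theta P=\prod_i(1-\alpha_iz),\qquad\phi=\prod_j(1-\beta_jz).$$
There are at most $T+Q$ numbers $\alpha_i$ and at most $Q$ numbers $\beta_j$, and $|\beta_j|\le1$. Since $\theta P\equiv\phi$ modulo $z^T$, comparing formal logarithms gives
$$\sum_i\alpha_i^t=\sum_j\beta_j^t\qquad(1\le t<T).\tag{8}$$

Put $\rho_1=1-1/(2m)$, and call $\alpha_i$ *large* if $|\alpha_i|>1/\rho_1$. By admissibility, at most $q$ large numbers come from $\theta$. Since $P(0)=1$, Jensen's formula shows that the number coming from $P$ is at most
$$\frac{\log\|P\|}{\log(1/\rho_1)}\le4m\log A\le q.$$
So the total number $s$ of large $\alpha_i$ is at most $2q$.

Suppose that $P$ has a zero in $|z|\le\rho$. Then some large $\alpha_i$ has modulus at least $1/\rho$. Apply (7) to the large numbers, with $M=T-1-s$. This gives an exponent $t\in[T/2,T)$ at which their power sum has modulus at least $\rho^{-t}(8eT)^{-2q}$.

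By (8), the same power sum has modulus at most $(T+2Q)\rho_1^{-t}$. Since $\log(\rho_1/\rho)\ge1/(2m)$, it follows that
$$\frac T{4m}\le\log(T+2Q)+2q\log(8eT).$$
The left side equals $Gq/4$ and the right side is $O(q\log G)$. This is impossible for large $G$. ∎
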